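# Minimax Estimation of Geometric Images under Unknown Space-Varying Blur

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article constructs an adaptive estimator of geometric images in Gaussian white noise of known level $\varepsilon$. Its risk has the exact minimax order $\varepsilon^{2\alpha/(\alpha+1)}$, with no logarithmic factor. The images are $\mathrm C^\alpha$ functions of finitely many layers whose $\mathrm C^\alpha$ edges may cross or touch arbitrarily. Each layer may be blurred by its own unknown smooth and decaying kernel, with a radius that is a $\mathrm C^\alpha$ function of position and may vanish. The estimator selects a partition into curved trapezoids by dynamic programming in polynomial time. With polynomials of degree $m$, it adapts to every $1<\alpha\le m+1$. A lower bound shows that the regularity of the blur radius cannot be lowered without losing the rate.

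**Keywords:** Image denoising, space-varying blur, bandlets, minimax estimation, model selection

## Introduction

An image $f$ is observed through
$$Y=f+\varepsilon W,$$
where $W$ is a Gaussian white noise, and an estimator $F$ is judged by its risk $E\|f-F\|^2$. For images that are $\mathrm C^\alpha$ away from $\mathrm C^\alpha$ edges, Korostelev and Tsybakov [1] identified the minimax rate $\varepsilon^{2\alpha/(\alpha+1)}$. Peyré, Le Pennec, Dossal and Mallat [2] showed that thresholding $N$ pixels in a best bandlet basis gives
$$E\|f-F\|^2\le C\big(\log_2(N)\,\varepsilon^{2\alpha/(\alpha+1)}+N^{-1}\big).\tag{1}$$
Their estimator adapts to $\alpha$ and to a convolution of the whole image with one unknown, smooth, compactly supported kernel. The detailed version [3], which assumes that edges do not meet tangentially, obtains $(\varepsilon^2|\log\varepsilon|)^{\alpha/(\alpha+1)}$.

A single convolution does not describe a scene with depth. The blur radius changes along an edge, vanishes on the focal plane, and differs between an object and its background. For $\alpha>1$, Theorem 1 below improves (1) in three ways.

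- **Blur.** The kernel and its radius may vary smoothly with position and differ between layers. The kernel may have tails, as a Gaussian does, and the layers may be combined by any $\mathrm C^\alpha$ map.
- **Geometry.** Edges may be tangent or cross infinitely often. Layers in focus may have power-law singularities along them.
- **Rate.** The logarithm disappears. In the pixel model, so does the term in $N$, provided that every layer is blurred over at least a fixed fraction of a pixel.

The search is polynomial, with a degree that does not depend on the number of edges or layers. This degree is large, and no practical efficiency is claimed.

## 1. ESTIMATION AND APPROXIMATION OF DEFOCUSED IMAGES

### 1.1 White Noise Model

Let $0<\varepsilon\le1$ be known. Two models are treated together. In both, $\|\cdot\|$ is the norm of $L^2(\lambda)$ and $W$ is the standard white noise on this space.

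- In the *continuous model*, $\lambda$ is Lebesgue measure on $[0,1)^2$. We set $h=0$.
- In the *pixel model*, $1/h$ is an integer and $\lambda$ is the uniform probability on the $N=h^{-2}$ points of $(h\mathbb Z)^2\cap[0,1)^2$.

Throughout,
$$\delta=\varepsilon^{2\alpha/(\alpha+1)},\qquad\text{so that}\qquad \varepsilon^2\delta^{-1/\alpha}=\delta .$$

### 1.2 Layered Geometric Images

Write $\alpha=n+\beta>1$, with $n$ an integer and $0<\beta\le1$. The $\mathrm C^\alpha$ norm controls the derivatives of order at most $n$ and the $\beta$-Hölder constant $[D^ng]_\beta$. Points are denoted $z=(x,y)$.

**DEFINITION.** Let $K,L\ge1$. An image belongs to $\mathcal F(\alpha,K,L)$ if
$$f(z)=\Gamma\big(z,u_1(z),\dots,u_K(z)\big),\qquad \|\Gamma\|_{\mathrm C^\alpha(\mathbb R^{2+K})}\le L,$$
where the layers $u_l$ are built from edge functions $\rho_1,\dots,\rho_K$ satisfying
$$\|\rho_i\|_{\mathrm C^\alpha(\mathbb R^2)}\le L,\qquad |\rho_i|+|\nabla\rho_i|\ge 1/L .$$
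Each layer is of one of two types.

- A *shading layer* is $u=\max(\rho_i,0)^\nu$, with $1/L\le\nu\le L$.
- A *defocused layer* is
$$u(z)=\int_{\mathbb R^2}H(z,v)\,\mathbf 1_\Omega\big(z-s(z)v\big)\,dv.\tag{2}$$
Here $\Omega$ is a Boolean combination of the sets $\{\rho_i>0\}$, the real-valued *blur map* $s$ satisfies $\|s\|_{\mathrm C^\alpha(\mathbb R^2)}\le L$, and
$$\|H\|_{\mathrm C^\alpha(\mathbb R^2\times B(v,1))}\le L(1+|v|)^{-2\alpha-4}\qquad\text{for all }v.\tag{3}$$
Each defocused layer has its own $\Omega$, $s$ and $H$.

In the pixel model, $f$ is called *antialiased* if all its layers are defocused and their blur maps satisfy $|s|\ge h/L$ everywhere.

No condition relates the edges $\{\rho_i=0\}$ to one another or to the zeros of the blur maps.

**Depth of field.** Let $H_0$ be Gaussian, or $\mathrm C^\alpha$ with compact support, and let $g\in\mathrm C^\alpha$. The kernel $H(z,v)=H_0(v)g(z-s(z)v)$ satisfies (3) for some $L$. Then (2) is the object $g\mathbf 1_\Omega$ seen with the signed defocus $s(z)$.

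Layers are bounded, so $\Gamma$ only matters on a bounded range. The class therefore contains $\phi(u_1+(1-u_2)u_3)$, where $u_1$ is a blurred foreground, $u_2$ its blurred mask, $u_3$ a differently blurred background and $\phi$ a $\mathrm C^\alpha$ sensor response. Such forward models are used in computational photography [4, 5].

**The model of [2, 3].** Let $\tilde f$ be $\mathrm C^\alpha$, up to the boundary, on each side of finitely many $\mathrm C^\alpha$ arcs that meet without tangency. Near any point, extend the arcs to zero sets of edge functions and add a few straight lines through the point. The resulting sectors are Boolean combinations of the sets $\{\rho_i>0\}$. Whitney extension from each sector and a partition of unity give $\tilde f=\sum_l g_l\mathbf 1_{\Omega_l}$ almost everywhere.

Hence $\tilde f*s^{-2}H_0(\cdot/s)$ belongs to $\mathcal F(\alpha,K,L)$, uniformly over constant radii $s\le1$ and over $H_0$ in a $\mathrm C^\alpha$ ball with fixed compact support. If pixels are formed by filtering with a compactly supported $\mathrm C^\alpha$ scaling function, the combined kernel has width $\max(s,h)$, and the image is antialiased.

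### 1.3 Geometric Estimation and Geometric Coding

**Geometric estimation.** The estimator of [1] has no logarithmic loss, but it needs sharp edges and the value of $\alpha$. Wedgelets [6] adapt to $1\le\alpha\le2$, curvelets [7] treat $\alpha=2$, and bandlets [2, 3] treat higher orders. Their risk bounds all carry a logarithm. A recent account is given in [8], where a minimax property of a scattering estimator is conjectured for $\alpha\le2$.

Deep networks are nearly minimax for sharp intersecting boundaries [9], and model selection handles general composite functions [10]. These last two results do not come with polynomial-time algorithms.

**Geometric coding.** Choosing each local geometry from a list of polynomial size costs a logarithm per piece. In compression, this cost is reduced by predicting fine geometry from coarse geometry, as with multiscale wedgelets [11] and surflets [12]. We borrow this idea and describe each curve relative to the cell that it cuts. The search follows the dynamic programming principle of [13].

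**Decompositions near edges.** The proof uses a Whitney-type decomposition, with cells of height $t$ at distance $t$ from the edges. The difficulty is that gaps between edges, and blur radii along edges, may vanish infinitely often. We control all of them with one measure, obtained from a theorem of Ghisi and Gobbino [14] on roots of smooth functions.

## 2. NESTED CURVED PARTITIONS

### 2.1 Parametrization of the Partitions

Fix $m\ge1$ and let $R=1+\lceil5\log_2(1/\varepsilon)\rceil$. Dyadic squares and intervals are half-open and have side at least $2^{-R}$. A *trapezoid* is a set
$$T=(I,p,q)=\{(x,y):x\in I,\ p(x)\le y<q(x)\},$$
where $I$ is dyadic and $p,q$ are polynomials of degree at most $m$ with $p<q$ on $\bar I$.

The *knots* of $I$ are the $m+1$ equispaced points of $\bar I$, endpoints included. Let $\mathcal P(I,t)$ be the set of polynomials of degree at most $m$ whose values at the knots lie in $t\mathbb Z$. Let $\Delta(T)$ be the largest value of $q-p$ at a knot.

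A partition $\mathcal T$ is a tree grown from $[0,1)^2$ by moves, each of which has a price. A dyadic square $Q$ admits two moves.

- *Split* $Q$ into four squares. The price is $1$.
- *Choose a frame*, given by integers $0\le\kappa\le R$ and $1\le a\le R$. The descendants of $Q$ use the sheared coordinates $(x+\kappa y,y)$. They start from the trapezoid $[0,2^\kappa)\times[-2^a,2^a)$, which contains the sheared square. The price is $1+\kappa+a$.

A trapezoid $T=(I,p,q)$ admits three moves.

- *Bisect* $I$. The price is $1$.
- *Cut* $T$ into $(I,p,r)$ and $(I,r,q)$. Here $p<r<q$ on $\bar I$, and $r\in\mathcal P(I,t)$ for a step $t\in\{1,\frac12,\dots,2^{-R}\}$ with $t\le\Delta(T)$. The price is $1+(m+2)\log(2\Delta(T)/t)$.
- *Stop with $M$ bands*, where $1\le M\le2^R$. The price is $(m+1)^2M$.

On a leaf, put $\tau=(y-p(x))/(q(x)-p(x))$. The leaf carries the functions that are polynomials of degree at most $m$ in each of $x$ and $\tau$ on every band $i/M\le\tau<(i+1)/M$. These functions are restricted to the part of the leaf that lies in $Q$.

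Let $V_{\mathcal T}\subset L^2(\lambda)$ be the orthogonal sum of the leaf spaces, $P_{\mathcal T}$ its projector, and $\pi(\mathcal T)$ the total price. Then
$$\dim V_{\mathcal T}\le\pi(\mathcal T),\qquad\sum_{\mathcal T}e^{-\pi(\mathcal T)}\le1.\tag{4}$$
The first bound is clear. The second follows by induction once the sum of $e^{-\text{price}}$ over the moves at each node is at most $1$. For a square this sum is below $e^{-1}+0.34$. A trapezoid has at most $(2\Delta/t)^{m+1}$ cuts of step $t$, so its sum is at most
$$e^{-1}+e^{-1}\sum_{t\le\Delta}\frac t{2\Delta}+\sum_{M\ge1}e^{-4M}<1 .$$

### 2.2 Best Partition Search Algorithm

Define the Lagrangian
$$\mathcal L(Y,\mathcal T)=-\|P_{\mathcal T}Y\|^2+8\varepsilon^2\pi(\mathcal T).\tag{5}$$
It is additive over subtrees. The best subtree below a trapezoid depends only on $(Q,\kappa,I,p,q)$, and splits, bisections and cuts produce strictly smaller sets. The minimum of (5) is therefore computed exactly by dynamic programming.

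A boundary polynomial is specified by a dyadic interval and $m+1$ values in $2^{-R}\mathbb Z\cap[-2^R,2^R]$. So there are $2^{O(mR)}$ nodes and moves. Checking a cut is a sign test for univariate polynomials of degree at most $m$.

In the pixel model, a leaf requires one pass over the data and $M$ least squares problems of size $(m+1)^2$. The total is $O(N\varepsilon^{-cm})$ arithmetic operations, with $c$ an absolute constant. In the continuous model, the same search runs on the $O(\varepsilon^{-cm})$ coefficients of $Y$ in fixed orthonormal bases of the leaf spaces.

### 2.3 Approximation of Layered Images

**PROPOSITION 1.** *Let $1<\alpha\le m+1$. There is $C=C(\alpha,m,K,L)$ such that, for every $f\in\mathcal F(\alpha,K,L)$,*
$$\min_{\mathcal T}\ \big(\|f-P_{\mathcal T}f\|^2+\varepsilon^2\pi(\mathcal T)\big)\le C(\delta+h).\tag{6}$$
*If $f$ is antialiased, the term $h$ can be removed.*

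The proof occupies Section 4.

## 3. GEOMETRIC ESTIMATION WITH CURVED PARTITIONS

### 3.1 The Estimator

The estimator is
$$F=P_{\mathcal T^\star}Y,\qquad\mathcal T^\star\in\operatorname*{argmin}_{\mathcal T}\mathcal L(Y,\mathcal T).$$
Its only parameters are $m$ and $\varepsilon$.

### 3.2 Model Selection

We use the following theorem of Birgé and Massart [15], in the form of [16, Theorem 4.2]. Consider finitely many spaces $V_i$ of finite dimensions $D_i$, with weights $x_i>0$ such that $\sum e^{-x_i}\le1$. Suppose that
$$\mathrm{pen}(i)\ge A\varepsilon^2\big(\sqrt{D_i}+\sqrt{2x_i}\big)^2\qquad\text{for some }A>1.$$
Then the projection estimator that minimizes $-\|P_{V_i}Y\|^2+\mathrm{pen}(i)$ has risk at most
$$C(A)\Big[\min_i\big(\|f-P_{V_i}f\|^2+\mathrm{pen}(i)\big)+\varepsilon^2\Big].$$

By (4), and because $(1+\sqrt2)^2<8$, this applies with the weights $\pi(\mathcal T)$. For an absolute constant $C$,
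$$E\|f-F\|^2\le C\min_{\mathcal T}\big(\|f-P_{\mathcal T}f\|^2+\varepsilon^2\pi(\mathcal T)\big).\tag{7}$$

### 3.3 Estimation Theorem

Inserting (6) into (7) proves the main result.

**THEOREM 1.** *Let $1<\alpha\le m+1$ and $K,L\ge1$. There is $C=C(\alpha,m,K,L)$ such that, in the continuous model, for all $0<\varepsilon\le1$,*
$$\sup_{f\in\mathcal F(\alpha,K,L)}E\|f-F\|^2\le C\,\varepsilon^{\frac{2\alpha}{\alpha+1}}.$$
*In the pixel model, the same bound holds for every $N$ over the antialiased images of the class. Over the whole class, it holds with the additional term $CN^{-1/2}$.*

This rate is optimal. It is already forced by an unknown blur map, even a very small one, along a known straight edge with a known kernel.

**THEOREM 2.** *Let $\alpha>1$, and let $H_0$ be a smooth probability density supported in the unit disc. Consider the images (2) with $H(z,v)=H_0(v)$ and $\Omega=\{y>1/2\}$, where only $s$ is unknown, $0<s\le\delta$ and $\|s\|_{\mathrm C^\alpha}\le L$. There are $L_0,c>0$, depending on $\alpha$ and $H_0$, such that for $L\ge L_0$ and $0<\varepsilon\le1$ these images lie in $\mathcal F(\alpha,1,L)$, and every estimator has maximal risk at least $c\,\varepsilon^{2\alpha/(\alpha+1)}$ over them in the continuous model.*

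*Proof.* For membership in the class, take $\rho_1=\tanh(y-1/2)$.

The lower bound is Assouad's hypercube argument. Let $M=\lceil4\varepsilon^{-2/(\alpha+1)}\rceil$ and $d=1/M$. Let $\varphi\not\equiv0$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$. For $\xi\in\{0,1\}^M$, set
$$s_\xi(x)=d^\alpha\Big(1+\sum_{i=0}^{M-1}\xi_i\,\varphi(x/d-i)\Big).$$
These maps are bounded in $\mathrm C^\alpha$, and $0<s_\xi\le2d^\alpha\le\delta/2$. The corresponding images are $f_\xi=\Phi((y-\frac12)/s_\xi(x))$, where $\Phi$ is the distribution function of $v_2$ under $H_0$.

Thus $f_\xi=f_0+\sum\xi_i\psi_i$, where the $\psi_i$ have disjoint supports. By scaling, $\|\psi_i\|^2=c_*d^{\alpha+1}$ with $c_*>0$ fixed, and this is of order $\varepsilon^2$. Under the uniform prior on $\xi$, the problem splits into $M$ independent two-point Gaussian problems with separation of order $\varepsilon$. Each has Bayes risk at least $c\varepsilon^2$, and $M\varepsilon^2\ge\delta$. ∎

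Suppose now that the blur maps are only $\mathrm C^{\alpha'}$, with $1<\alpha'<\alpha\le m+1$, while everything else is $\mathrm C^\alpha$. The two theorems applied at $\alpha'$ show that, for large $L$, the minimax risk in the continuous model has exact order $\varepsilon^{2\alpha'/(\alpha'+1)}$.

## 4. PROOF OF THE APPROXIMATION BOUND

Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,m,K,L$. Put $\theta=\min(\alpha-1,1/L)\in(0,1]$. We may assume that $\varepsilon$ is below a small constant, since otherwise a single leaf proves (6).

### 4.1 Scaled Hölder Norms

For a function $g$ on a convex set and $\ell>0$, define
$$|g|_\ell=\sum_{k=1}^n\ell^k\sup|D^kg|+\ell^\alpha[D^ng]_\beta,\qquad\|g\|_\ell=\sup|g|+|g|_\ell .$$
We use the following standard facts, which reduce by dilation to the unit scale.

- **(N1)** If $\ell'\lesssim\ell$, then $|g|_{\ell'}\lesssim(\ell'/\ell)|g|_\ell$. Also, $\|g_1g_2\|_\ell\lesssim\|g_1\|_\ell\|g_2\|_\ell$.
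- **(N2)** If $|g|_\ell\lesssim1$ and $G$ is defined on a convex set containing the range of $g$, then $|G\circ g|_\ell\lesssim|G|_1|g|_\ell$.
- **(N3)** On an interval $I$, $\|g\|_{|I|}\lesssim\sup|g|+|I|^\alpha[g^{(n)}]_\beta$. For polynomials of degree at most $m$, $\|g\|_{|I|}\lesssim\sup|g|$.
- **(N4)** On an interval $J$, $g$ is uniformly within $(|J|/\ell)^\alpha|g|_\ell$ of a polynomial of degree at most $n\le m$.

### 4.2 Splitting the Kernel

Fix a defocused layer. Write $u[e]$ for (2) with a bounded function $e$ in place of $\mathbf 1_\Omega$. We split the variable-width kernel into pieces of constant width.

Let $\chi_0$ be smooth, supported in $\{|V|<1\}$ and equal to $1$ on $\{|V|\le1/2\}$. Let $\chi_1(V)=\chi_0(V)-\chi_0(2V)$. For $i=0,1$, define
$$G_i(z,S,V)=\chi_i(V)S^{-2}H(z,V/S),$$
with $G_1=0$ at $S=0$. Given $\ell_0>0$ and $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$, set
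$$U_\ell[e](z)=\int G\big(z,s(z)/\ell,V\big)\,e(z-\ell V)\,dV,\tag{8}$$
where $G=G_0$ if $\ell=\ell_0$, and $G=G_1$ otherwise.

A change of variables gives $u[e](z)=\sum_\ell U_\ell[e](z)$ when $s(z)\ne0$. If $e$ vanishes on $B(z,\ell_0)$, then $u[e](z)=\sum_{\ell>\ell_0}U_\ell[e](z)$, even when $s(z)=0$.

**LEMMA 1.**

*(a) If $S_0\lesssim1$, then $\|G_1\|_{\mathrm C^\alpha(\{|S|\le S_0\})}\lesssim S_0^2$. If $S$ ranges over an interval where $|S|\asymp1$, then $\|G_0\|_{\mathrm C^\alpha}\lesssim1$.*

*(b) Let $\zeta$ map a convex set into $\mathbb R^2$, with $|\zeta|_{\ell'}\lesssim\min(\ell,1)$. Suppose that $s\circ\zeta/\ell$ stays in an interval on which $\|G\|_{\mathrm C^\alpha}\le a$. Then*
$$\|U_\ell[e]\circ\zeta\|_{\ell'}\lesssim a\,\sup_{z\in\operatorname{range}\zeta}\ \ell^{-2}\!\int_{B(z,C\ell)}|e| .$$

*Proof.* (a) The claim for $G_0$ is immediate. For $G_1$, take a ball of radius $c\sigma^2$ around a point with $|S|=\sigma>0$. We may assume that it meets the support of $\chi_1$. On this ball, $|V/S|_{\sigma^2}\lesssim1$, and $V/S$ stays in a unit ball whose center has norm $\gtrsim1/\sigma$. By (3), (N1) and (N2),
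$$\|G_1\|_{\sigma^2}\lesssim\sigma^{2\alpha+2}.$$
Hence $|D^kG_1|\lesssim|S|^{2\alpha+2-2k}$ for $k\le n$, and $G_1$ is $\mathrm C^n$ across $S=0$.

Given two points, let $\sigma$ be the larger of their values of $|S|$. If they are within $c\sigma^2$ of each other, the displayed bound shows that the Hölder quotient of $D^nG_1$ is $\lesssim\sigma^2$. Otherwise the same follows from $|D^nG_1|\lesssim\sigma^{2+2\beta}$.

(b) Write
$$U_\ell[e]\circ\zeta=\ell^{-2}\int G\big(\zeta,\ s\circ\zeta/\ell,\ (\zeta-z')/\ell\big)\,e(z')\,dz' .$$
For fixed $z'$, the first factor in the integral has $\|\cdot\|_{\ell'}\lesssim a$ by (N2). On a ball of radius $\ell'$ in the domain, it vanishes unless $z'$ lies within $C\ell$ of the image of the center. Integration proves the bound on each such ball. Hölder quotients of more distant pairs are controlled by the supremum of the $n$th derivative. ∎

### 4.3 Reduction to Graphs

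**LEMMA 2.** *There is a dyadic $r_0\asymp1$ with the following property. For each dyadic square $Q$ of side $r_0$, there is $\kappa\le K$ such that, in the sheared coordinates, $f$ coincides on $Q$ with a layered image with constants $\lesssim1$ and the same blur maps. Its edge functions need not be bounded, and satisfy on $\mathbb R^2$*
$$|\partial_y\rho_i|\asymp1,\qquad|\rho_i|_1+|\rho_i(0)|\lesssim1 .$$
*Its edges are therefore graphs $y=\gamma_i(x)$ over $\mathbb R$, with $|\gamma_i|_1+|\gamma_i(0)|\lesssim1$.*

*Proof.* Let $z_Q$ be the center of $Q$. If $|\rho_i(z_Q)|\ge1/(2L)$ and $r_0$ is small, then $|\rho_i|\ge1/(4L)$ on $B(z_Q,2r_0)$. In that case, freeze the sign of $\rho_i$ in every $\Omega$ and discard this edge.

For the other indices, $|\nabla\rho_i(z_Q)|\ge1/(2L)$. Let $P_i$ be the affine Taylor polynomial of $\rho_i$ at $z_Q$, and replace $\rho_i$ by
$$P_i+\chi_0\big((z-z_Q)/(4r_0)\big)(\rho_i-P_i).$$
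This function equals $\rho_i$ on $B(z_Q,2r_0)$, and its gradient is $\nabla\rho_i(z_Q)+O(r_0^\theta)$ everywhere.

A unit vector $w$ satisfies $|w_2-\kappa w_1|<1/(8K+8)$ for at most one $\kappa\in\{0,\dots,K\}$, since two such values would give $|w_1|+|w_2|<1$. So one direction $(-\kappa,1)$ is uniformly transverse to all the remaining edges when $r_0$ is small. This is the vertical direction of the sheared frame. If no edge remains, add an unused one.

A defocused layer changes by $u[e]$, where $e$ vanishes within distance $r_0$ of $Q$. By Lemma 1 with $\ell_0=r_0$, this change has $\mathrm C^\alpha(Q)$ norm $\lesssim1$. So does a shading layer attached to a discarded edge. Extend these functions to $\mathbb R^2$ and absorb them into $\Gamma$.

Finally, the shear preserves (2) and (3) up to constants, and the implicit function theorem gives the $\gamma_i$. ∎

There are $O(1)$ such squares, and the price of reaching them is $O(1)$. From now on we fix one of them and work with its image in graph form. Put $I_0=[0,2^\kappa)$ and $I^+=[-1,2^\kappa+1]$.

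### 4.4 Nested Tubes

The gaps between edges and the blur radii along edges form the finite family
$$\mathcal G=\{\gamma_i-\gamma_k\}_{i,k}\cup\{x\mapsto s_l(x,\gamma_k(x))\}_{l,k},$$
which is bounded in $\mathrm C^\alpha(I^+)$.

We use [14, Theorem 2.2]. If $g\in\mathrm C^\alpha(J)$ on a bounded interval $J$, with $\alpha>1$, then $|g|^{1/\alpha}$ is absolutely continuous. Its derivative lies in weak $L^{\alpha/(\alpha-1)}(J)$, with quasi-norm at most
$$C(n)\max\big\{[g^{(n)}]_\beta^{1/\alpha}|J|^{1-1/\alpha},\ \|g'\|_\infty^{1/\alpha}\big\}.$$

**LEMMA 3.** *There is a measure $\mu$ on $\mathbb R$ such that, for intervals $J$ and $J'$:*

*(i) if $J\subset I^+$, then $|J|\le\mu(J)$ and $\operatorname{osc}_J|g|^{1/\alpha}\le\mu(J)$ for all $g\in\mathcal G$;*

*(ii) if $J\subset J'$, then $\mu(J')/|J'|\lesssim\mu(J)/|J|$;*

*(iii) $\mu(J)\lesssim|J|^{1/(2\alpha)}$.*

*Proof.* Let $p_0=2\alpha/(2\alpha-1)$, which lies in $(1,\alpha/(\alpha-1))$. By the quoted theorem,
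$$w_0=\mathbf 1_{I^+}\Big(1+\sum_{g\in\mathcal G}\big|(|g|^{1/\alpha})'\big|\Big)$$
has $L^{p_0}$ norm $\lesssim1$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, with norm $C_{\mathcal M}$ on $L^{p_0}$. Following Rubio de Francia [17], set
$$w=\sum_{k\ge0}(2C_{\mathcal M})^{-k}\mathcal M^kw_0 .$$
Then $w\ge w_0$, $\mathcal Mw\le2C_{\mathcal M}w$ and $\|w\|_{L^{p_0}}\lesssim1$. For $d\mu=w\,dx$, these three facts give (i), (ii) and (iii) respectively. ∎

We now apply the stopping rule of Birman and Solomyak [18]. For a dyadic $I\subset I_0$ and $0<\sigma\lesssim\mu(I)^\alpha$, let $\mathcal D(I,\sigma)$ consist of the maximal dyadic $J\subset I$ with $\mu(J)^\alpha\le\sigma$. By (ii) and (iii), this is a finite partition of $I$, and
$$\mu(J)^\alpha\asymp\sigma,\qquad|J|\gtrsim\sigma^2,\qquad\#\mathcal D(I,\sigma)\asymp\mu(I)\sigma^{-1/\alpha}.\tag{9}$$
The resolution limits of Section 2.1 are checked at the end of the proof.

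**LEMMA 4.** *There is a power of two $\Lambda\ge2$, with $\Lambda\lesssim1$, such that the following holds for $t_j=\Lambda^{-j}$, $j\ge0$. Over each $I\in\mathcal D(I_0,t_j)$ there are at most $K$ trapezoids, called tubes, with boundaries in $\mathcal P(I,t_j)$, such that:*

*(a) their heights and their mutual vertical distances are at least $t_j$;*

*(b) for each edge, one tube contains all points over $I$ within vertical distance $t_j$ of that edge;*

*(c) each tube lies within vertical distance $\Lambda t_j/2$ of one edge.*

*Proof.* Write $t=t_j$. Since $|I|^\alpha\le t$, interpolating the rounded values of an edge at the knots gives an element of $\mathcal P(I,t)$ within $C_0t$ of that edge, where $C_0\lesssim1$. Choose integers $A_0>2^\alpha+C_0+1$ and $B\ge2^\alpha(4A_0+1)$.

Fix $x_I\in I$. One of the $K^2$ intervals $[B^bt,B^{b+1}t)$, $0\le b<K^2$, contains none of the distances $|\gamma_i(x_I)-\gamma_k(x_I)|$. Call it $[d,Bd)$. Being at distance less than $d$ at $x_I$ is then an equivalence relation on the edges. By Lemma 3(i), equivalent edges stay within $2^\alpha d$ of each other on $\bar I$, and inequivalent edges stay at least $2^{-\alpha}Bd$ apart.

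In each class, approximate one edge by $r\in\mathcal P(I,t)$ and take the tube $(I,r-A_0d,r+A_0d)$. Property (b) follows from the choice of $A_0$. Distinct tubes are separated by at least $(2^{-\alpha}B-4A_0)d\ge t$, which gives (a). Property (c) holds once $\Lambda\ge4A_0B^{K^2}$. ∎

Let $j_*$ be the last level with $t_{j_*}\ge\max(\delta,h)$. Choose the frame parameter $a\lesssim1$ so that $2^a\ge\Lambda+\max_i\sup_{I_0}|\gamma_i|$. Regard the starting trapezoid as the tube of level $-1$. By (b) and (c), each tube of level $j$ lies in a tube of level $j-1$, with vertical margin at least $t_j$.

For $j=0,\dots,j_*$, bisect each tube of level $j-1$ down to the intervals of $\mathcal D(I_0,t_j)$, and cut out the tubes of level $j$. The remaining trapezoids are the *gaps* of level $j$.

Every cut has step $t_j$ and acts on a trapezoid with $t_j\le\Delta\lesssim t_j$. Its price is therefore $O(1)$, which is why no logarithm appears. The total price so far is
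$$\lesssim\sum_{j\le j_*}t_j^{-1/\alpha}\lesssim\delta^{-1/\alpha}.\tag{10}$$

### 4.5 Regularity on a Cell

All gaps are called *cells*. If $f$ is antialiased and $h>\delta$, the tubes of level $j_*$ are also called cells. On these tubes, every blur map satisfies $|s|\gtrsim t_{j_*}$.

A vertical line meets $O(1)$ cells of each level. Let $T=(I,p,q)$ be a cell of level $j$, and put $t=t_j$. Then, for some index $k$,
$$|I|^\alpha\le\mu(I)^\alpha\le t\lesssim\mu(I)^\alpha,\qquad|y-\gamma_k(x)|\lesssim t\ \text{ on }T.\tag{11}$$
If $T$ is a gap, we also have $|y-\gamma_i(x)|\ge t$ on $T$ for every $i$.

Define
$$\omega_j(x)=t_j^\theta+(\delta/t_j)^{1/2}+\mathbf 1_{j=j_*}+\sum_{g\in\mathcal G}\min\Big(\frac{|g(x)|}{t_j},\frac{t_j}{|g(x)|}\Big).$$
Each term is at most $1$ and decays geometrically away from one level. So for each fixed $c>0$,
$$\sup_x\sum_{j=0}^{j_*}\omega_j(x)^c\lesssim1.\tag{12}$$

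**LEMMA 5.** *Let $T=(I,p,q)$ be a cell of level $j$, and put $t=t_j$.*

*(V) For $x\in I$, we have $|f(x,\cdot)|_t\lesssim\omega_j(x)$ on $[p(x),q(x))$.*

*(H) Let $r=p+\tau(q-p)$ with $0\le\tau<1$, and let $J\subset I$ be an interval. Then $x\mapsto f(x,r(x))$ is uniformly within $C\mu(J)^\alpha/t$ of a polynomial of degree at most $n$ on $J$.*

*Proof.* **Step 1: the layers on $T$.** Let $g(z)$ be $y-\gamma_i(x)$ or a blur map. On $T$ it differs by $O(t)$ from $g(x,\gamma_k(x))$, which is a member of $\mathcal G$. By Lemma 3(i) and (11),
$$\sup_T(|g|+t)\lesssim\inf_T(|g|+t).\tag{13}$$

A shading layer occurs only when $T$ is a gap. Its edge function then has constant sign on $T$. By (13), $|\rho_i|\asymp d$ on $T$, for a number $d$ with $t\lesssim d\lesssim1$.

For a defocused layer, put $\sigma(x)=s(x,\gamma_k(x))$ and fix a large constant $C_1$. There are two cases.

- *Wide blur:* $T$ is a tube, or $|\sigma|\ge C_1t$ somewhere on $I$. By (13), $|s|\asymp\ell_0:=\sup_T|s|$ on $T$, with $t\lesssim\ell_0\lesssim1$. If $T$ is a gap, then also $|\sigma|\asymp\ell_0$ on $I$. Put $c_T=0$.
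- *Narrow blur:* $T$ is a gap and $|\sigma|<C_1t$ on $I$, so that $|s|\lesssim t$ on $T$. Edges have bounded slopes, so $\mathbf 1_\Omega$ equals a constant $c_T$ within distance $\ell_0:=c_0t$ of $T$, for some $c_0\asymp1$.

In both cases, with $e=\mathbf 1_\Omega-c_T$,
$$u(z)=c_T\int H(z,v)\,dv+\sum_\ell U_\ell[e](z)\qquad\text{on }T,\tag{14}$$
where the term $\ell=\ell_0$ is absent for narrow blur. The first term has $\mathrm C^\alpha$ norm $\lesssim1$. By Lemma 1(a), the kernel $G$ of $U_\ell$ has norm $\lesssim a_\ell:=(\ell_0/\ell)^2$ on an interval containing the values of $s/\ell$ on $T$. Note that $\ell\gtrsim t$ and $\sum a_\ell\lesssim1$.

**Step 2: proof of (V).** By (N2), it suffices to show that $|u|_t\lesssim\omega_j(x)$ on the vertical segment, for each layer. For a shading layer, (N2) gives $|u|_t\lesssim d^\nu t/d\lesssim t^\theta$. The first term of (14) contributes $O(t)$.

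For wide blur, apply Lemma 1(b) with $\ell'=\min(\ell,1)\gtrsim\ell_0$, and then (N1). This gives $|U_\ell[e]|_t\lesssim a_\ell t/\ell_0$. The sum is $\lesssim t/\ell_0\lesssim\omega_j(x)$.

For narrow blur, we compare $\Omega$ with a cone. Put $z_0=(x,\gamma_k(x))$ and $d_i=|\gamma_i(x)-\gamma_k(x)|$. Off the edges, $\Omega$ is a Boolean combination of the regions above the $\gamma_i$. Define $\Omega^0$ by the same formula, with the following replacements.

- If $d_i<t$, use the half-plane above the line through $z_0$ with slope $\gamma_i'(x)$.
- If $d_i\ge t$, use $\mathbb R^2$ or $\emptyset$, according to whether $T$ lies above or below $\gamma_i$.

The function $e^0=\mathbf 1_{\Omega^0}-c_T$ is invariant under dilations about $z_0$. It vanishes within distance $c_0t$ of the segment, because the segment lies on the same side of $\gamma_i$ as of $\gamma_k$ whenever $d_i<t$.

Consider a ball of radius $C\ell$ centered on the segment. If $d_i<t$, then $\gamma_i$ and its line differ by $O(d_i+\ell^{1+\theta})$ over this ball. If $d_i\ge t$, then $\gamma_i$ meets the ball only when $d_i\lesssim\ell$. Therefore
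$$\ell^{-2}\int_{\rm ball}|e-e^0|\lesssim\ell^\theta+\sum_{d_i<t}\frac{d_i}\ell+\sum_{d_i\ge t}\frac\ell{d_i}\lesssim\frac\ell t\,\omega_j(x).$$
Since $\sum a_\ell\,\ell/t\lesssim1$, Lemma 1(b) gives $|u[e-e^0]|_t\lesssim\omega_j(x)$.

It remains to treat $u[e^0]$. Put $y'=|y-\gamma_k(x)|\asymp t$ and $S(y)=s(x,y)/y'$, so that $|S(y)|\lesssim1$. At each point of the segment, use the splitting (8) with base width $c_1y'$, where $c_1\asymp1$ is chosen so that $c_1y'\le c_0t$. Dilation invariance gives
$$u[e^0](z)=\sum_{i\ge1}\int G_1\big(z,2^{-i}S(y)/c_1,V\big)\,e^0\big(z_0+(0,\pm1)-2^ic_1V\big)\,dV,$$
with a sign that is constant on the segment. The last factor does not depend on $y$. By Lemma 1(a) and (N2), $|u[e^0]|_t\lesssim t+|S|_t$ as soon as $|S|_t\lesssim1$.

Taylor's formula gives $s(x,y)=\sigma(x)\pm y'\partial_ys(z_0)+E(y)$, with $\|E\|_t\lesssim t^{1+\theta}$. The middle term contributes only a constant to $S$. Hence
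$$|S|_t\lesssim|\sigma(x)|/t+t^\theta\lesssim\omega_j(x),$$
which proves (V).

**Step 3: reduction of (H).** Put $\zeta(x)=(x,r(x))$, $\eta=\mu(J)^\alpha/t\le1$ and $\ell_J=|J|\eta^{-1/\alpha}$. Lemma 3(ii) and (11) give $\ell_J\lesssim|I|$.

Let $P$ be a Taylor polynomial of $\gamma_k$ of degree $n$ on $I$. By (11) and (N3), $\|r-P\|_{|I|}\lesssim t$. The derivatives of $P$ are bounded and $|I|t^{-1/\alpha}\le1$, so
$$|\zeta|_{|I|}\lesssim|I|+t,\qquad|\zeta|_{|I|t^{-1/\alpha}}\lesssim1.\tag{15}$$
If $|g|_1\lesssim1$, the second bound and (N2) give $|I|^\alpha[(g\circ\zeta)^{(n)}]_\beta\lesssim t$. By (N3),
$$\|g\circ\zeta\|_{|I|}\lesssim\sup_I|g\circ\zeta|+t.\tag{16}$$

Say that a function on $J$ has *size $a$* if it equals $\varphi+\psi$, with $\|\varphi\|_{\ell_J}\lesssim a$ and $\sup|\psi|\lesssim a\eta$. Sizes add, and any function with $\|\cdot\|_{|I|}\lesssim a$ has size $a$.

If every $u_l\circ\zeta$ has size $1$, then so does $f\circ\zeta$, by (N2) and the Lipschitz property of $\Gamma$. Then (N4) gives (H).

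A shading layer has size $1$, because (16) gives $\|\rho_i\circ\zeta/d\|_{|I|}\lesssim1$. So does the first term of (14). It remains to show that $U_\ell[e]\circ\zeta$ has size $a_\ell$. For $\ell\ge|I|$, this follows from (15) and Lemma 1(b) with $\ell'=|I|$.

Now let $\ell<|I|$. Almost everywhere, $e$ is a linear combination, with bounded coefficients, of the constant $1$ and of the functions
$$e_\Sigma=\mathbf 1_{y>\gamma_\Sigma(x)},\qquad\gamma_\Sigma=\max_{i\in\Sigma}\gamma_i,$$
where $\Sigma$ is a nonempty set of indices. By (16), $S=s\circ\zeta/\ell$ satisfies $\|S\|_{|I|}\lesssim1$. Together with (N2), this settles the constant term.

**Step 4: one edge.** Let $\Psi(z,S,V_1,D)=\int_{-\infty}^DG(z,S,V_1,V_2)\,dV_2$. Its $\mathrm C^\alpha$ norm is $\lesssim a_\ell$, and
$$U_\ell[e_{\{i\}}]\circ\zeta=\int_{-1}^1\Psi(\zeta,S,V_1,D_{V_1})\,dV_1,\qquad D_{V_1}(x)=\frac{r(x)-\gamma_i(x-\ell V_1)}\ell .$$
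Fix $V_1$. If $|D_{V_1}|>1$ throughout $I$, it may be replaced by one of the constants $\pm1$. Otherwise $|r-\gamma_i|\lesssim\ell$ somewhere on $I$, hence everywhere on $I$ by (13). Then (16) gives $\|D_{V_1}\|_{|I|}\lesssim1$. In both cases (N2) applies, and $U_\ell[e_{\{i\}}]\circ\zeta$ has size $a_\ell$.

**Step 5: crossing edges.** Let $J'\subset I^+$ be $J$ extended by $\ell$ on each side. Choose $i\in\Sigma$ attaining the maximum at the center of $J$. Any other edge of $\Sigma$ that exceeds $\gamma_i$ somewhere in $J'$ must meet it in $J'$. By Lemma 3(i),
$$0\le\gamma_\Sigma-\gamma_i\le\mu(J')^\alpha\qquad\text{on }J'.\tag{17}$$

Put $Z=U_\ell[e_\Sigma-e_{\{i\}}]\circ\zeta$ and $A=\mu(J')^\alpha/t$. On $J$, the function $Z$ involves only the values of $e_\Sigma-e_{\{i\}}$ over $J'$. Also $A\lesssim1$, by Lemma 3(ii), because $J'$ lies in the threefold dilate of $I$.

If $|J|\ge\ell$, then $\mu(J')\lesssim\mu(J)$. By (8) and (17), $\sup_J|Z|\lesssim a_\ell A\lesssim a_\ell\eta$.

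If $|J|<\ell$, then (15), (N1) and $t\lesssim\ell<|I|$ give $|\zeta|_\ell\lesssim\ell$. Lemma 1(b) and (17) yield $\|Z\|_\ell\lesssim a_\ell A$ on $J$. Since $A\lesssim1$, it follows that $\|Z\|_{\ell A^{-1/\alpha}}\lesssim a_\ell$. Finally, by Lemma 3(ii),
$$\ell A^{-1/\alpha}\asymp\frac{|J'|\,t^{1/\alpha}}{\mu(J')}\gtrsim\frac{|J|\,t^{1/\alpha}}{\mu(J)}=\ell_J .$$
In both cases $Z$ has size $a_\ell$. This proves (H). ∎

### 4.6 Error and Price

Let $T=(I,p,q)$ be a cell of level $j$, with $t=t_j\ge\delta$. We refine it in two stages.

First, bisect down to the intervals $J_1\in\mathcal D(I,(\delta t)^{1/2})$. For $x,x'\in J_1$ and $g\in\mathcal G$, Lemma 3(i) gives
$$|g(x)|\lesssim|g(x')|+(\delta t)^{1/2},\qquad|g(x)|+t\asymp|g(x')|+t .$$
Now $\min(|g|/t,t/|g|)\asymp|g|t/(|g|+t)^2$ and $\omega_j\ge(\delta/t)^{1/2}$. Hence $\omega_j$ varies by a bounded factor on $J_1$. Set
$$b=\sup_{J_1}\omega_j,\qquad\eta=(\delta/t)^{1/2}b^{1/4}.$$
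Since $(\delta/t)^{1/2}\le b\lesssim1$, we have $\delta\le\eta t\lesssim(\delta t)^{1/2}$ and $b/\eta\ge1$.

Second, bisect down to the intervals $J\in\mathcal D(J_1,\eta t)$. Stop on each $(J,p,q)$ with $M=\lceil(b/\eta)^{1/\alpha}\rceil$ bands. Tubes of level $j_*$ that are not cells stop with one band.

**Error on a leaf.** Use the coordinates $(x,\tau)$ on a band. By (H), $f$ is within $C\eta$ of a polynomial in $x$, for each fixed $\tau$. By (V) and (N4), it is within $CbM^{-\alpha}\le C\eta$ of a polynomial in $\tau$, for each fixed $x$.

Let $\Pi_x$ and $\Pi_\tau$ be Lagrange interpolation of degree $m$, at interior points in fixed relative positions. These operators are bounded in the supremum norm, and
$$f-\Pi_x\Pi_\tau f=(f-\Pi_xf)+\Pi_x(f-\Pi_\tau f).$$
So the leaf space approximates $f$ uniformly within $C\eta$.

**Total error.** Let $\lambda_1$ be Lebesgue measure if $h=0$, and $h$ times counting measure on $h\mathbb Z$ otherwise. The shear preserves both area and the lattice $(h\mathbb Z)^2$. Since $t\ge h$, the part of $T$ over $J_1$ has $\lambda$-measure $\lesssim t\lambda_1(J_1)$. Its squared error is therefore
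$$\lesssim t\lambda_1(J_1)\eta^2=\delta\,b^{1/2}\lambda_1(J_1).$$
By (12), the sum over all cells is
$$\lesssim\delta\int_{I_0}\sum_j\omega_j^{1/2}\,d\lambda_1\lesssim\delta .$$

The tubes of level $j_*$ that are not cells have total measure $\lesssim t_{j_*}\lesssim\max(\delta,h)$, and $f$ is bounded. They add $O(\delta+h)$ to the error. For an antialiased image they are present only when $h\le\delta$.

**Total price.** By (9), the leaves of $T$ over $J_1$ cost at most a constant times
$$\mu(J_1)(\eta t)^{-1/\alpha}(b/\eta)^{1/\alpha}=\delta^{-1/\alpha}\,b^{1/(2\alpha)}\mu(J_1).$$
There are fewer bisections in a cell than leaves. Together with (10) and (12), and after summing over the $O(1)$ squares, this gives
$$\pi(\mathcal T)\lesssim\delta^{-1/\alpha}\Big(1+\max_Q\int_{I_0}\sum_j\omega_j^{1/(2\alpha)}\,d\mu\Big)\lesssim\delta^{-1/\alpha}.$$
Thus $\varepsilon^2\pi(\mathcal T)\lesssim\delta$.

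**Admissibility.** All stopping thresholds and all cut steps are at least $\delta\ge\varepsilon^2$. By (9), every interval has length $\gtrsim\varepsilon^4$. Moreover $M\lesssim\varepsilon^{-1}$, and $r_0^{-1},\kappa,a\lesssim1$. Since $2^R\ge\varepsilon^{-5}$, the partition respects the limits of Section 2.1 for small $\varepsilon$. This completes the proof of Proposition 1, and hence of Theorem 1. ∎
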